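# The Limits of Robust Aggregation in Byzantine Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Jadbabaie, Li, Qian and Tian protect federated LinUCB against Byzantine agents by passing the Gram matrices and the feature sums through a robust aggregation oracle. With the geometric median, they obtain regret $\tilde O(dNT^{3/4})$. We determine how much a better oracle can help. Suppose $f$ of the $N$ agents may be attacked. If $N\le d+f$, every oracle has regret $\Omega(T^{3/4})$. If $N>(d+1)f$, some oracle has regret $\tilde O(\sqrt T)$. For $2/d\le f/N\le1/4$, the best exponent of $T$ is $\frac12+\Theta(\min\{1,d/N\})$. We also find the regret of the geometric median itself, up to logarithms, allowing any decision rule on top of it. The bound $dNT^{3/4}$ is tight in all three parameters, and the median of means, proposed for small corruption levels, is polynomially worse there than the plain median.

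## 1 Introduction

A federated recommendation system learns one preference model from many devices, some of which may lie. The usual defense is modular: keep the learning algorithm, and replace each average over devices by a robust aggregate. Any progress on aggregation then carries over to the learner.

Jadbabaie et al. (2022) brought this design to linear bandits with time-varying decision sets. Their framework aggregates the agents' Gram matrices, aggregates their reward-weighted feature sums, and runs LinUCB on the two outputs. With the geometric median, it has regret $\tilde O(dNT^{3/4})$ for $N$ agents, dimension $d$ and horizon $T$. For a small known corruption level $\alpha$, they switch to a median of means and gain a factor $\alpha^{1/4}$. They leave open whether $T^{3/4}$ can be improved.

In this paper, we ask how far this framework can go with the best possible oracle. One might expect any good oracle to give $\sqrt T$, since the reliable agents draw i.i.d. data at every step. This is false. The environment can shape that noise into a configuration on which every oracle fails, and the precision it can reach depends on $d/N$.

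**Summary of our contributions.** Let $f=\alpha N$ be the number of agents that may be attacked.

- If $N\le d+f$, no oracle and no tuning improves on $T^{3/4}$ (Theorem 1).
- If $N\le df$, every oracle has a regret exponent strictly above $1/2$ (Theorem 2). For $2/d\le\alpha\le1/4$, the least possible excess is $\Theta(\min\{1,d/N\})$. It vanishes when $N>(d+1)f$ (Theorem 3).
- For large $T$, the best regret obtainable from geometric medians, by any decision rule, is $\tilde\Theta(\alpha^{1/2}(1-2\alpha)^{-1/4}dNT^{3/4})$. With the median of means it is $\tilde\Theta(\alpha^{1/4}dNT^{3/4})$ (Theorem 5).

These are lower bounds for classes of algorithms, not minimax bounds. Remark 1 shows how to escape them by leaving the framework.

### 1.1 Related work

**Linear bandits.** Our upper bounds follow the LinUCB analysis of Abbasi-Yadkori et al. (2011). Mitra et al. (2022) obtain $\sqrt T$ regret with adversarial agents when all agents share the action set, and prove a lower bound of $\Omega(\alpha\sqrt T)$ per agent. Lattimore (2023) shows that adaptive covariates can inflate the squared error of regression by a logarithmic factor. Theorem 2 also exploits adaptivity over many scales, here at a polynomial cost.

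**Differential privacy.** Li et al. (2024) identify barriers for two families of locally private bandit methods. Like them, we hide the relevant information in a feature of very small magnitude. In their setting the algorithm's own noise hides it, whereas here the attacker must do so.

**Byzantine-robustness.** For worst-case inputs, an output in the convex hull of the reliable inputs can be guaranteed exactly when $N>(d+1)f$ (Vaidya and Garg, 2013; see also Mendes and Herlihy, 2013). We reuse the simplex obstruction and Helly argument from that work. Our difficulty is that the reliable inputs are random and cannot be chosen. Xiang and Vaidya (2016) enlarge the hulls by the least radius that makes them intersect, and our vector oracle is a variant of theirs.

Attacks that hide within the spread of the reliable inputs go back to El Mhamdi et al. (2018). El-Mhamdi et al. (2023) describe the points to which a geometric median can be moved, and Lemma 10 uses their gradient criterion. Cambus et al. (2026) show that the median can leave the reliable hull but stays near the enclosing ball.

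## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\mathbb B$ for the unit ball. The letters $c,C$ denote positive absolute constants that may change between lines. Let $\iota=\log(2dNT)$ and $\lambda_0=C_0d\iota$, where $C_0$ is a large absolute constant.

### 2.1 Problem setup

We use the model of Jadbabaie et al. (2022), without the privacy constraint. There are $N>2f$ agents, with $f\ge1$. An unknown fixed set $\mathcal N_0$ of $N-f$ *reliable* agents is never attacked. Attacked agents send arbitrary messages, knowing the instance and the other agents' messages.

At step $t$, the unattacked agents $i\in\mathcal N_0^t$ draw pairs $(\mathcal D_i^t,\eta_i^t)$ that are i.i.d. given the past. Their common law and the set $\mathcal N_0^t$ may depend on the past. The decision set $\mathcal D_i^t\subseteq\mathbb B$ is compact. The noise $\eta_i^t$ is centered, 1-subGaussian and conditionally independent of $\mathcal D_i^t$. The agent selects $x_i^t\in\mathcal D_i^t$ and receives $r_i^t=\langle x_i^t,\theta^*\rangle+\eta_i^t$, where $\|\theta^*\|\le\sqrt d$. The robust regret is

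$$R_T=\sum_{t=1}^T\sum_{i\in\mathcal N_0^t}\Big(\max_{x\in\mathcal D_i^t}\langle x,\theta^*\rangle-\langle x_i^t,\theta^*\rangle\Big).$$

An *instance* specifies $\theta^*$, the environment and the attack.

### 2.2 Robust aggregation

Time is divided into episodes of length $L$. At the start of episode $k$, the controller holds a symmetric matrix $V_i$ and a vector $v_i$ for each agent. For a reliable agent,

$$V_i=\sum_s x_i^s(x_i^s)^\top,\qquad v_i=\sum_sx_i^sr_i^s,$$

summed over all earlier steps. For the other agents they are arbitrary. The controller broadcasts

$$\Lambda_k=\mathrm{Agg}(V_1,\dots,V_N)+\lambda_kI,\qquad b_k=\mathrm{agg}(v_1,\dots,v_N).$$

During the episode, agents maximize $\langle x,\Lambda_k^{-1}b_k\rangle+\beta_k\|x\|_{\Lambda_k^{-1}}$. They use a common tie-breaking rule, which is a fair coin when two actions tie.

An *instantiation* is a choice of $L$, of $\lambda_k>0$ and $\beta_k$, and of the two maps. The maps may be randomized, may be computationally unbounded, and may depend on $k,T,N,f,d$. We require only that

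$$\mathrm{Agg}(V,\dots,V)=V.$$

This covers the geometric median, the median of means, coordinate-wise medians, trimmed means, Krum and the Tukey median.

## 3 The best regret exponent of the framework

We begin with the regime in which no oracle improves the exponent.

**Theorem 1 (Few agents).** *Fix any instantiation.*

*(a) If $N\le d+f$, then for all large $T$ some instance has $\mathbb ER_T\ge c_NT^{3/4}$, where $c_N>0$ depends only on $N$.*

*(b) If $N\le d/2$ and $T\ge8d$, some instance has $\mathbb ER_T\ge c\,\alpha^{5/4}NT^{3/4}$.*

A polynomial loss persists for much larger $N$.

**Theorem 2 (Many agents).** *Let $N\le df$ and $p=d+1-\lceil N/f\rceil\ge1$. For every instantiation and all large $T$, some instance has*

$$\mathbb ER_T\ge c_{N,d}\;T^{\frac12+\frac{p}{64(N+p)}},$$

*where $c_{N,d}>0$ depends only on $N$ and $d$.*

**The Hull-UCB algorithm.** We complement these bounds with the following instantiation. Say that $i$ *accepts* $j$ if

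$$V_i\succeq0\quad\text{and}\quad\|(V_i+\lambda_0I)^{-1/2}(V_j-V_i)\|\le\sqrt{\lambda_0}.$$

The matrix oracle returns the first $V_j$ accepted by at least $N-f$ agents, or $V_1$ if there is none. For the vector oracle, let $K_S=\mathrm{conv}\{v_i:i\in S\}$. It finds the least $\rho\ge0$ for which

$$\bigcap_{|S|=N-f}\Big[K_S+\rho\big(K_S-K_S+\sqrt{\lambda_0}\,\mathbb B\big)\Big]\tag{1}$$

is nonempty, and returns a point of this set.

**Theorem 3 (Robust regret bound of Hull-UCB).** *If $N>(d+1)f$, let $\rho_*=0$. Otherwise, assume $N\ge2f+2$ and let*

$$\rho_*=Cd\iota\exp\Big(C\,\frac{N+d\iota}{N-2f}\Big).$$

*Choose $L=\lceil\sqrt T\rceil$, $\lambda_k=16(1+\rho_*)^2\lambda_0$ and $\beta_k=4\sqrt{\lambda_kd}$. Then on every instance*

$$\mathbb ER_T\le C(1+\rho_*)\,d^{3/2}N\iota\sqrt T.$$

Let $\gamma(N,f,d)$ be the infimum over instantiations of $\limsup_{T\to\infty}\log(\sup\mathbb ER_T)/\log T$, where the supremum is over instances. The standard bandit lower bound gives $\gamma\ge1/2$, and Theorem 5 below gives $\gamma\le3/4$. Since $p\ge d/2$ when $\alpha\ge2/d$, the three theorems give the following.

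**Corollary 4.**

$$\gamma(N,f,d)=\begin{cases}3/4&\text{if }N\le d+f,\\ 1/2+\Theta(\min\{1,d/N\})&\text{if }2/d\le\alpha\le1/4,\\ 1/2&\text{if }N>(d+1)f,\end{cases}$$

*with absolute constants in $\Theta(\cdot)$. Moreover, $\gamma>1/2$ whenever $\alpha\ge1/d$.*

For a single attacked agent the answer is complete: the exponent is $3/4$ for $N\le d+1$ and $1/2$ for $N\ge d+2$. In general, the largest corruption level compatible with exponent $1/2$ lies between $1/(d+1)$ and $1/d$, however many agents there are. For a given horizon and $\alpha\le1/4$, Theorem 3 shows that $N\ge d\iota$ agents suffice for $\tilde O(\sqrt T)$ regret.

**Comparison to previous works.** The earlier lower bounds we know of for this problem grow as $\sqrt T$, so they do not separate the framework from an optimal algorithm. The threshold $(d+1)f$ in vector consensus concerns arbitrary inputs. Theorem 2 shows that nearly the same threshold governs inputs whose increments are i.i.d. across agents.

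**Remark 1.** The obstruction is that the vector oracle does not see the matrices. Suppose that acceptance also requires $\|v_j-v_i\|_{(V_i+\lambda_0I)^{-1}}\le3\sqrt{\lambda_0d}$, and that the controller uses the selected pair $(V_j,v_j)$. Then the regret is $\tilde O(d^{3/2}N\sqrt T)$ for every $N>2f$ (Appendix B.4).

## 4 Proof sketch of the regret bounds

The instances for Theorems 1 and 2 end with a long test. The decision set is $\{\pm\epsilon u\}$, and $\theta^*$ is a positive multiple of $u$. All Gram matrices agree, so the action is determined by the sign of $\langle u,b_k\rangle$. The vector oracle must therefore infer $u$ from the feature sums alone.

The reliable sums lie near a hyperplane with normal $u$. Suppose the reported sums cluster at the vertices of a simplex around the origin. Then any facet could be the reliable hyperplane, with the opposite vertex supplied by the attacker. No vector has positive inner product with every outer normal, so the oracle errs on some facet. With at most $d$ reliable agents, this configuration arises by chance.

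With more agents, the environment has to create the clusters. It adds fresh noise in $p$ spare directions, then tilts the coordinates it cares about toward the part of that noise that fits the desired pattern. Each round reduces the squared error by a factor $1-\Omega(p/(N+p))$ and lasts a constant factor longer than the previous round. There is time for $\Omega(\log T)$ rounds, so the clusters become polynomially tight.

The upper bound shows that the environment cannot do much better. In a fixed direction, $N-2f$ reliable sums fall within a fraction $\eta$ of their natural spread with probability about $\eta^{c(N-2f)}$. A union bound over $T^{O(d)}$ directions gives $\eta=T^{-O(d/(N-2f))}$.

## 5 The geometric median and its optimal regret

For the geometric median, we can drop the restriction to UCB. Fix a partition of the agents into $P>2f$ groups of size $m=N/P$. A *median-based algorithm* observes, after every step, the geometric median of the group means of the $V_i$ (in Frobenius norm), and that of the $v_i$. From all its observations so far, it selects any randomized map from decision sets to actions. All agents apply this map independently.

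The choice $P=N$ includes Byzantine-UCB of Jadbabaie et al. with any tuning. The choice $P=3f$ gives their median of means. Define

$$\Gamma=\frac{f}{\sqrt{N(P-2f)}}.$$

**Theorem 5 (Optimal regret of median-based algorithms).**

*(a) Some median-based instantiation with $O(\sqrt T)$ communication rounds satisfies, on every instance,*

$$\mathbb ER_T\le C\sqrt\Gamma\,dN(T\iota)^{3/4}+Cd^{3/2}N\iota\sqrt T.$$

*(b) Let $d\ge6$, $f\ge2$ and $T\ge d^2/(1-2f/P)^2$. Every median-based algorithm has an instance with*

$$\mathbb ER_T\ge c\sqrt\Gamma\,dNT^{3/4}\iota^{-1/4}.$$

The bounds match up to logarithms once also $T\ge d^2/\Gamma^2$:

| Oracle | Optimal regret, up to logarithms |
|---|---|
| Geometric median ($P=N$) | $\alpha^{1/2}(1-2\alpha)^{-1/4}\,dNT^{3/4}$ |
| Median of means ($P=3f$) | $\alpha^{1/4}\,dNT^{3/4}$ |

For constant $\alpha$, the bound of Jadbabaie et al. is thus tight in $d$, $N$ and $T$, even with communication at every step. Their factor $\alpha^{1/4}$ is also tight for their median of means. However, $\Gamma$ decreases with $P$, so grouping only increases the leading term. When $\alpha$ is small and known, it is better to keep the plain median and reduce the regularization.

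The factor $d$ in (b) uses mean rewards of order $\sqrt d$, which the model permits. Drawing the partition at random does not change the second row (Appendix B.5).

## 6 Conclusion

Aggregating the two LinUCB statistics separately has a polynomial cost in $T$ once the corruption level reaches $1/d$. We determined the order of that cost in the exponent for $2/d\le\alpha\le1/4$, and the full rate for the geometric median.

Several questions remain. We do not know the exact exponent in the middle regime, or when it equals $1/2$ for $\max\{df,d+f\}<N\le(d+1)f$. Theorem 2, unlike our other lower bounds, uses an environment that adapts to past noise, and the exponent may be smaller without such adaptation. We have not treated the private variants.

## A Auxiliary lemmas

We use four published facts. In the first two, $(X_t)_{t\le T}$ is a martingale started at zero whose increments have norm at most $M$, and $y\ge1$.

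- **(F1)** If $X$ is scalar with predictable variance $c_t$, then with probability at least $1-2Te^{-y}$, we have $|X_t|\le C(\sqrt{c_ty}+My)$ for all $t$. This is Freedman (1975) with a union bound over $\lceil c_t/M^2\rceil$.
- **(F2)** In a Euclidean space, $\max_t\|X_t\|\le M\sqrt{2Ty}$ with probability at least $1-2e^{-y}$ (Pinelis, 1994).
- **(F3)** For a reliable agent, with probability at least $1-\delta$, at all times $\|\sum_sx_i^s\eta_i^s\|^2_{(V_i+I)^{-1}}\le d\log(1+T)+2\log(1/\delta)$ (Abbasi-Yadkori et al., 2011, Theorem 1).
- **(F4)** An $a\times b$ standard Gaussian matrix with $a\ge b$ has $\mathbb E\sigma_{\min}\ge\sqrt a-\sqrt b$ (Gordon's theorem; Vershynin, 2010, Theorem 5.32).

Given the past, the unattacked agents' actions and rewards are i.i.d. Let $\Sigma_t$ be the common conditional mean of $x_i^t(x_i^t)^\top$. Let $\bar V$ be the sum of the $\Sigma_t$ so far, and put $W_\lambda=\bar V+\lambda I$.

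**Lemma 6.** *With probability at least $1-1/(4T)$, at all times and for all $i\in\mathcal N_0$,*

$$\|W_{\lambda_0}^{-1/2}(V_i-\bar V)\|\le\tfrac14\sqrt{\lambda_0},\qquad\|v_i-\bar V\theta^*\|_{W_{\lambda_0}^{-1}}\le\sqrt{\lambda_0d}.$$

*In particular, $\frac34W_{\lambda_0}\preceq V_i+\lambda_0I\preceq\frac54W_{\lambda_0}$.*

*Proof.* For unit vectors $u,w$, the martingale $u^\top(V_i-\bar V)w$ has increments at most 2 and predictable variance at most $u^\top\bar Vu$. Apply (F1) to all pairs from a $1/T$-net of the sphere of size at most $(3T)^d$. Since $\|V_i\|,\|\bar V\|\le T$, we obtain for all unit $u,w$

$$|u^\top(V_i-\bar V)w|\le C\big(\sqrt{d\iota\,u^\top\bar Vu}+d\iota\big)\le\tfrac14\sqrt{\lambda_0}\,\|u\|_{W_{\lambda_0}}$$

if $C_0$ is large. This is the first bound, and it implies the last claim. For the second bound, write $v_i-\bar V\theta^*=(V_i-\bar V)\theta^*+\sum_sx_i^s\eta_i^s$. Apply the first bound to the first term, and (F3) with $V_i+I\preceq\frac54W_{\lambda_0}$ to the second. ∎

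**Lemma 7.** *Let $\lambda\ge\lambda_0$. Suppose that with probability at least $1-1/T$, in every episode the aggregates $\hat V$ (symmetric) and $b$ satisfy*

$$\|W_\lambda^{-1/2}(\hat V-\bar V)\|\le\tfrac12\sqrt\lambda,\qquad\|b-\bar V\theta^*\|_{W_\lambda^{-1}}\le\sqrt{\lambda d}.$$

*Then $\lambda_k=\lambda$, $\beta_k=\beta=4\sqrt{\lambda d}$ and $L=\lceil\sqrt T\rceil$ give $\mathbb ER_T\le CdN\sqrt{\lambda T\iota}$.*

*Proof.* When the two bounds hold, $\Lambda=\hat V+\lambda I\succeq W_\lambda/2$. Also,

$$b-\Lambda\theta^*=(b-\bar V\theta^*)-(\hat V-\bar V)\theta^*-\lambda\theta^*$$

has $W_\lambda^{-1}$-norm at most $\frac52\sqrt{\lambda d}$. Hence $\|\Lambda^{-1}b-\theta^*\|_\Lambda\le\beta$. By optimism, the chosen action $x$ has regret at most $2\beta\|x\|_{\Lambda^{-1}}$. Its conditional mean is at most $3\beta\sqrt{\operatorname{tr}(W_\lambda^{-1}\Sigma_t)}$.

Let $q_k$ be the sum of these traces over episode $k$, with $W_\lambda$ taken at the start of the episode. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we have $\sum_k\log(1+q_k)\le d\iota$. So at most $2d\iota$ episodes have $q_k>1$, and each costs at most $2\sqrt dNL$. The other episodes have $\sum q_k\le2d\iota$, and by Cauchy–Schwarz they cost at most $3\beta N\sqrt{2dT\iota}$ in total. The failure event adds at most $2\sqrt dN$. Summing and using $\lambda\ge d\iota$ gives the claim. ∎

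The next lemma is a polynomial small-ball bound for martingales, in the spirit of Gurel-Gurevich et al. (2014).

**Lemma 8.** *Let $D^t\in\mathbb R^m$ start at zero. Given the past, suppose the coordinates of its next increment are i.i.d., symmetric and bounded by $M\ge1$, with variance $\sigma_t^2$. Let $c_t=\sum_{s\le t}\sigma_s^2$. For $0<\eta\le1$,*

$$\Pr\big(\exists t\le T:\ \|D^t\|_\infty+M<\eta\sqrt{c_t}\big)\le13TM^2(2\eta^{1/9})^m.$$

*Proof.* Let $h(x,s)=s^{-1/18}\operatorname{sech}(x/\sqrt s)$. We claim that if $\xi$ is symmetric with $|\xi|\le M$ and variance $\sigma^2$, and $s\ge6M^2$, then

$$\mathbb Eh(x+\xi,s)\le h(x,s+6\sigma^2).\tag{2}$$

Put $y=|x|/\sqrt s$, $\zeta=\xi/\sqrt s$ and $\delta=\sigma^2/s\le1/6$. By convexity of $a\mapsto1/(1+a\sinh^2\zeta)$ on $[0,1]$,

$$\frac{\operatorname{sech}(y+\zeta)+\operatorname{sech}(y-\zeta)}{2\operatorname{sech}y}=\frac{\cosh\zeta}{1+\operatorname{sech}^2y\,\sinh^2\zeta}\le\tanh^2y\,\cosh\zeta+\operatorname{sech}^2y\,\operatorname{sech}\zeta.$$

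For $|\zeta|\le1$, we have $\cosh\zeta\le1+\zeta^2$ and $\operatorname{sech}\zeta\le1-\zeta^2/3$. Therefore

$$\mathbb E\operatorname{sech}(y+\zeta)\le\operatorname{sech}(y)\exp\big(\tfrac43\delta\tanh^2y-\tfrac13\delta\big).$$

Let $y_0=y/\sqrt{1+6\delta}$. For $y>0$, concavity of $\tanh$ gives

$$\log\frac{\cosh y}{\cosh y_0}\ge\frac{\tanh y}{y}\cdot\frac{y^2-y_0^2}2\ge\tfrac32\delta\tanh^2y.$$

Together with $e^{-\delta/3}\le(1+6\delta)^{-1/18}$, this proves (2).

For each integer $\tau\in[6M^2,13TM^2]$, consider $\prod_jh(D_j^t,\tau-6c_t)$, stopped just before $\tau-6c_t$ falls below $6M^2$. Since $c_t$ is predictable, (2) makes this a nonnegative supermartingale.

Suppose $w=\|D^t\|_\infty+M<\eta\sqrt{c_t}$, and take $\tau=\lceil6c_t+6w^2\rceil$. Then $\tau-6c_t\in[6w^2,7w^2]$, so each factor has grown by at least $(\frac67\eta^{-2})^{1/18}\operatorname{sech}1\ge\eta^{-1/9}/2$. Ville's inequality and a union bound over $\tau$ finish the proof. ∎

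The last two lemmas say how far a geometric median can be moved. For integers $n>f$, put

$$\pi=f/n,\qquad\kappa=\pi/\sqrt{1-\pi^2}.$$

The first adapts the argument of Minsker (2015, Lemma 2.1) from balls to convex hulls.

**Lemma 9.** *If $z_1,\dots,z_n$ have diameter $D$, then any geometric median of these points and $f$ others is within $\kappa D$ of $\mathrm{conv}\{z_1,\dots,z_n\}$.*

*Proof.* Let the median $z$ be at distance $h>0$ from its projection $y$ onto the hull, and let $e=(z-y)/h$. Each $z-z_i$ has component at least $h$ along $e$, and orthogonal component of norm at most $D$. Moving $z$ along $-e$ thus decreases the sum of these $n$ distances at rate at least $nh/\sqrt{h^2+D^2}$. By optimality this rate is at most $f$, which gives $h\le\kappa D$. ∎

**Lemma 10.** *For every $C_1$ there is $c_1>0$ with the following property. Let $n>f\ge2$, and let $g_1,\dots,g_n\in\mathbb R^4$ satisfy*

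$$\sum_{i\ne j}\|g_i-g_j\|^{-3}\le C_1n^2r^{-3}.\tag{3}$$

*Put $h=c_1\kappa r$, and let $g$ minimize $\sum_j\sqrt{\|g-g_j\|^2+h^2}$. Suppose $y,\bar y,y_1,\dots,y_n\in\mathbb R^p$ satisfy $\|y-\bar y\|\le h$ and $\|y_j-\bar y\|\le(1-\pi)h/10$. Then $z=(h,g,y)$ is the unique geometric median of the $n$ points $(0,g_j,y_j)$ and $f$ copies of $z$.*

*Proof.* Let $F$ be the norm of the average unit vector from the $n$ points to $z$. It suffices to show $F<\pi$: by convexity, moving from $z$ to $z'$ increases the sum of all distances by at least $(f-nF)\|z'-z\|$.

Order the distances $\rho_j=\|g-g_j\|$ increasingly. The first $j$ points are within $2\rho_j$ of each other, so (3) gives

$$\rho_j\ge c_2r(j/n)^{2/3}\qquad(j\ge2).\tag{4}$$

Here and below, $c_2,c_3,C_2$ depend only on $C_1$.

Suppose first that all $y_j=\bar y$. Define

$$h'=\sqrt{h^2+\|y-\bar y\|^2}\le\sqrt2h,\qquad r_j=\sqrt{\rho_j^2+h^2},\qquad r_j'=\sqrt{\rho_j^2+h'^2}.$$

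Let $a_j=h'/r_j'$, with average $a$. Outside the middle block, the average unit vector has norm $a$. Since $\sum_j(g-g_j)/r_j=0$, its middle block has norm at most

$$\frac1n\sum_j\rho_j\Big(\frac1{r_j}-\frac1{r_j'}\Big)\le\frac1n\sum_j\frac{\rho_j}{r_j'}\cdot\frac{h^2}{2r_j^2}\le\frac1{2n}\sum_ja_j^2\sqrt{1-a_j^2}\le\frac12\min\{a,\sqrt{1-a^2}\}.$$

Hence $a\le F\le\frac98a$ and $1-F^2\ge\frac34(1-a^2)$. From (4) and $1/n\le\pi/2$,

$$a\le\pi/2+C_2c_1\kappa,\qquad1-a\ge c_3\min\{1,r^2/h^2\}.$$

Let $\omega=1-\pi^2$. If $\sqrt\omega\ge6C_2c_1$, the first bound gives $F\le3\pi/4$. Otherwise $1>\omega/(6C_2c_1)^2$, and also $r^2/h^2\ge\omega/c_1^2$. For small $c_1$, the second bound then gives $1-F^2\ge2\omega$, so $\pi-F\ge\omega/2$. In both cases $F\le\pi-\pi(1-\pi)/4$.

Finally, replacing $\bar y$ by $y_j$ changes the $j$th unit vector by at most $2\|y_j-\bar y\|/r_j'$. The average changes by at most $(1-\pi)a/5\le\pi(1-\pi)/5$, so $F<\pi$ still holds. ∎

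## B Proofs of the regret bounds

In the lower bounds we use random instances; averaging then yields a fixed one. We assume that 8 divides $T$, padding with the decision set $\{0\}$ otherwise.

### B.1 Reduction to a sign test

If $L>T/8$, take the decision set $\{\pm e_1\}$ and $\theta^*=\pm\sqrt d\,e_1$ with a random sign. The first episode costs at least $\sqrt dNT/16$, which proves Theorems 1 and 2. So assume $L\le T/8$.

Our instances have $\theta^*=\vartheta u$, with $u$ a unit vector and $\vartheta>0$. They have two halves.

- **Preparation.** All agents get the same singleton decision sets, each parallel or orthogonal to $u$, with $N(0,1)$ noise. To *play* $x$ means to offer $\{x\}$. Unused steps offer $\{0\}$.
- **Test.** The decision set is $\{\pm\epsilon u\}$ and there is no noise. Either action adds $\epsilon^2uu^\top$ to $V_i$ and $\epsilon^2\vartheta u$ to $v_i$.

Attacked agents report the common Gram matrix. Thus $\Lambda_k$ is positive definite with eigenvector $u$. The two test actions have equal bonus, so the choice follows the sign of $\langle u,b_k\rangle$. Writing $k(t)$ for the episode containing $t$,

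$$\mathbb ER_T\ge\frac N2\,\epsilon\sum_{t>3T/4}\mathbb E\big[\vartheta\,\mathbf 1\{\langle u,b_{k(t)}\rangle\le0\}\big].\tag{5}$$

From now on we fix $t>3T/4$ and write $b=b_{k(t)}$. The oracle's input contains $\ell\in[T/8,T/2]$ test steps.

### B.2 Proof of Theorem 1

**Part (a).** Let $n=N-f$, so $2\le n\le d$, and work in $\mathbb R^n\subseteq\mathbb R^d$. Draw independently and uniformly $u\in S^{n-1}$, $\vartheta\in(0,1]$ and $l\in\{1,\dots,n+1\}$. The attacked agents are $l$ and $n+2,\dots,N$; the latter report the zero vector.

Let $r^2=\lfloor T/(2n)\rfloor$ and $\epsilon^2=8r/T$. Play each vector of an orthonormal basis of $u^\perp\cap\mathbb R^n$ exactly $r^2$ times. For the reliable agents,

$$z_i:=v_i/r=su+g_i.$$

Here the $g_i$ are independent standard Gaussians in $u^\perp\cap\mathbb R^n$, and $s=8\vartheta\ell/T$ has density at least $1/4$ on $(0,1]$.

Take a regular simplex inscribed in $S^{n-1}$, and small closed balls $B_1,\dots,B_{n+1}$ around its vertices. Choose their radius so that every $z\in\mathcal Z=\prod_jB_j$ forms a simplex with the origin in its interior, and with all facet hyperplanes at distance in $[1/(2n),1]$ from the origin. Agent $l$ reports $rz_l$, with $z_l$ uniform in $B_l$.

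The map $(u,s,(g_i))\mapsto(su+g_i)_{i\ne l}$ is smooth between manifolds of dimension $n^2$. On linearly independent tuples it has a smooth inverse, since $u$ and $s>0$ describe the hyperplane through the points. By compactness, given $l$, the tuple $z$ has density at least some $c_n>0$ on $\mathcal Z$. On this set, $\vartheta\ge1/(8n)$, and $u$ is the outer normal $u_l(z)$ of the facet opposite $z_l$.

The outer normals of a simplex have a vanishing positive combination. So for each $z\in\mathcal Z$ and each output $b$, some $l$ has $\langle u_l(z),b\rangle\le0$. Hence

$$\Pr\big(z\in\mathcal Z,\ \langle u,b\rangle\le0\big)\ge\frac{c_n\operatorname{vol}(\mathcal Z)}{n+1}.$$

Since $\epsilon\ge c(nT)^{-1/4}$, (5) proves the claim.

**Part (b).** Split the agents into $q=\lceil N/f\rceil$ nonempty blocks $\mathcal B_1,\dots,\mathcal B_q$ of size at most $f$. Draw $l$, a sign $\zeta$ and $u\in S^{d-1}$ independently and uniformly. Attack $\mathcal B_l$, and set

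$$\vartheta=\sqrt d,\qquad r^2=\lfloor T/(2d)\rfloor,\qquad\epsilon^2=\frac{r\sqrt f}{10NT}.$$

Play each vector of an orthonormal basis of $u^\perp$ exactly $r^2$ times. The attacked agents privately simulate reliable ones. The $N$ true or simulated sums form the columns of

$$Y=rG+su\mathbf 1^\top,\qquad s=\epsilon^2\sqrt d\,\ell\le\frac{r\sqrt{fd}}{20N},$$

where $G$ has independent standard Gaussian columns in $u^\perp$.

Since $d\ge2N\ge6$, (F4) gives $\mathbb E\sigma_{\min}(G)\ge\sqrt d/5$. Also $\mathbb E\sigma_{\min}(G)^2\le d$. By Paley–Zygmund, $\sigma_{\min}(G)\ge\sqrt d/10$ with probability at least $1/100$. Condition on this event, on which $\sigma_{\min}(Y)\ge r\sqrt d/10$.

For each block $j$, define

$$y_j=s(\mathbf 1-q\mathbf 1_{\mathcal B_j}),\qquad a_j=Y(Y^\top Y)^{-1}y_j.$$

Then $\sum_ja_j=0$. Moreover $\|y_j\|^2\le s^2(N+f(q-1)^2)\le2s^2N^2/f$, so $\|a_j\|\le1$. Draw a uniform unit vector $w$ orthogonal to the columns of $Y$. The $2q$ unit vectors

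$$u_{j,\pm}=a_j\pm\sqrt{1-\|a_j\|^2}\,w$$

sum to zero and satisfy $Y^\top u_{j,\pm}=y_j$.

Let $O$ be the reflection exchanging $u$ and $u_{l,\zeta}$, or the identity if they agree. It fixes each column outside $\mathcal B_l$, because that column has inner product $s$ with both vectors. The attacked agents report their reflected columns, so the oracle's input is $OY$.

The pairs $(u,OY)$ and $(u_{l,\zeta},Y)$ both have orthogonally invariant laws, and one is an orthogonal image of the other. Applying an independent Haar matrix shows that they have the same law. Since $(l,\zeta)$ is independent of $(Y,w)$ and the $2q$ vectors sum to zero, $\langle u,b\rangle\le0$ has conditional probability at least $1/(2q)$. By (5),

$$\mathbb ER_T\ge c\,\alpha NT\epsilon\sqrt d\ge c\,\alpha^{5/4}(d/N)^{1/4}NT^{3/4}.\qquad∎$$

### B.3 Proof of Theorem 2

Here $N,f,d$ are fixed and $T\to\infty$. Take the blocks $\mathcal B_1,\dots,\mathcal B_q$ as above, so that $3\le q\le d$ and $d=(q-1)+p$. Set

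$$\delta=\frac p{64(N+p)},\quad r=\lceil T^{1/16}\rceil,\quad\rho=\lceil rT^{-2\delta}\rceil,\quad S^2=\Big\lfloor\frac T{8p}\Big\rfloor,$$

$$\vartheta=\frac r{(q-1)\rho^2},\qquad\epsilon^2=\frac\rho{q\sqrt N\,\vartheta T}.$$

Since $\delta\le1/64$, we have $\rho^2\ge r$ and $\vartheta\le1$. Also $\epsilon\le1$ for large $T$.

**The reference law.** Let $a_1,\dots,a_q\in\mathbb R^{q-1}$ be the unit vertices of a regular simplex centered at zero. Let $Q$ be a Haar orthogonal matrix. For $i\in\mathcal B_j$, let

$$z_i=Q\,(ra_j+\rho g_i,\ Sg_i'),$$

with independent standard Gaussians $g_i\in\mathbb R^{q-1}$ and $g_i'\in\mathbb R^p$. Put $u_l=-Q(a_l,0)$. These vectors sum to zero, so any oracle given $z$ has $\langle u_l,b\rangle\le0$ for some $l$.

For each $l$, we build an instance that attacks $\mathcal B_l$ and in which the pair (input, $u$) is within total variation $1/(2q)$ of $(z,u_l)$. For uniform $l$, this gives $\Pr(\langle u,b\rangle\le0)\ge1/(2q)$. By (5), the regret is then at least a constant times

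$$T\epsilon\vartheta=\Omega\big(\sqrt{Tr/\rho}\big)=\Omega(T^{1/2+\delta}),$$

as claimed.

Fix $l$, and let $n=N-|\mathcal B_l|$. Each $a_j$ with $j\ne l$ has coordinate $1/(q-1)$ along $-a_l$. Fix an orthonormal basis of $a_l^\perp$. Let $H\in\mathbb R^{n\times(q-2)}$ list, for each unattacked agent, the coordinates of its vertex in that basis. We construct the instance with a fixed $u$, and rotate it at the end.

**Step 1: creating the clusters.** Let $Y_j\in\mathbb R^{n\times d}$ have the unattacked agents' sums after $j$ rounds as its rows, so $Y_0=0$. Let $U_0\in\mathbb R^{d\times(q-2)}$ have orthonormal columns in $u^\perp$. Define the error $E_j=rH-Y_jU_j$, and put $\nu=n+p+1\le N+p$.

In round $j$, let $X_j\in\mathbb R^{d\times p}$ be an orthonormal basis of the space orthogonal to $u$ and to the columns of $U_j$. Play each column of $X_j$ exactly

$$\sigma_j^2=r^4+\big\lceil2\|Y_j\|_F^2/(p\nu)\big\rceil$$

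times. Then $Y_{j+1}=Y_j+\sigma_jG_jX_j^\top$, where $G_j$ is a fresh $n\times p$ standard Gaussian matrix. Having observed this noise, the environment sets

$$A_j=G_j^\top E_j/\nu,\qquad U_{j+1}=U_j+X_jA_j/\sigma_j.$$

Since $X_j^\top U_j=0$,

$$U_{j+1}^\top U_{j+1}=U_j^\top U_j+A_j^\top A_j/\sigma_j^2,\tag{6}$$

so $U_{j+1}$ has full column rank. The new error is

$$E_{j+1}=\Big(I-\frac{G_jG_j^\top}\nu\Big)E_j-\frac{Y_jX_jG_j^\top E_j}{\nu\sigma_j}.$$

The first term is even in $G_j$ and the second is odd, so their inner product has conditional mean zero. We have $\mathbb E\,G_jG_j^\top=pI$ and $\mathbb E(G_jG_j^\top)^2=p\nu I$. Also $\mathbb E\|BG_j^\top E\|_F^2=\|B\|_F^2\|E\|_F^2$ for fixed $B$ and $E$. Therefore

$$\mathbb E\big[\|E_{j+1}\|_F^2\mid\text{past}\big]=\Big(1-\frac p\nu+\frac{\|Y_jX_j\|_F^2}{\nu^2\sigma_j^2}\Big)\|E_j\|_F^2\le\Big(1-\frac p{2\nu}\Big)\|E_j\|_F^2.$$

Run $J=\lfloor\frac14\log_3T\rfloor$ rounds. Since $\|E_0\|_F^2\le Nr^2$,

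$$\mathbb E\|E_J\|_F^2=O\big(r^2T^{-p/(9(N+p))}\big)=o(\rho^2).$$

By (6) and $\sigma_j^2\ge r^4$, we have $\mathbb E\|U_J^\top U_J-I\|=O(J/r^2)$. Hence $U=U_J(U_J^\top U_J)^{-1/2}$, which has orthonormal columns in $u^\perp$, satisfies

$$\|Y_JU-rH\|_F/\rho\to0\quad\text{in probability}.\tag{7}$$

**Step 2: the rounds fit in the horizon.** We have $\mathbb E\|Y_{j+1}\|_F^2=\mathbb E\|Y_j\|_F^2+np\,\mathbb E\sigma_j^2$. Thus the quantity $r^4+1+2\mathbb E\|Y_j\|_F^2/(p\nu)$, which bounds $\mathbb E\sigma_j^2$, at most triples in each round. So the expected duration and $\mathbb E\|Y_J\|_F^2$ are both $O(3^Jr^4)=O(\sqrt T)$.

With probability $1-o(1)$, Step 1 therefore ends by time $T/4$. If it does not, the environment abandons the preparation. Moreover,

$$\|Y_J\|_F/S\to0\quad\text{in probability}.\tag{8}$$

**Step 3: smoothing.** Complete $(u,U)$ to an orthonormal basis $(u,U,X)$. Play $u$ and each column of $U$ exactly $\rho^2$ times, and each column of $X$ exactly $S^2$ times. This ends before time $T/2$.

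Condition on Step 1. In this basis, the unattacked agents' inputs are independent Gaussians with covariance $\operatorname{diag}(\rho^2I_{q-1},S^2I_p)$. Agent $i$ has mean

$$\Big(\frac r{q-1}+\epsilon^2\vartheta\ell,\ \ (Y_JU)_i,\ \ (Y_JX)_i\Big).$$

Identify $(u,U)$ with $-a_l$ and the chosen basis of $a_l^\perp$. The reference law has the same covariance and mean $(r/(q-1),rH_i,0)$. The attacked agents report exact samples of their reference coordinates in this basis.

The total variation between Gaussians of equal covariance is at most half their Mahalanobis distance. The drift $\epsilon^2\vartheta\ell\le\rho/(2q\sqrt N)$ contributes at most $1/(4q)$. By (7) and (8), the other coordinates contribute $o(1)$ on average.

Finally, apply an independent Haar matrix to the whole instance. The basis becomes Haar distributed and independent of the coordinates. So for large $T$, the pair (input, $u$) is within total variation $1/(2q)$ of $(z,u_l)$. ∎

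### B.4 Proofs of Theorem 3 and Remark 1

Work on the event of Lemma 6, and write $W=W_{\lambda_0}$.

**The matrix oracle.** This is a selection rule of the kind used by Hsu and Sabato (2016). For reliable $i,j$, the norm in the acceptance test is at most $\sqrt{4/3}\cdot\sqrt{\lambda_0}/2$. So every reliable $j$ qualifies. The selected $j$ is accepted by some reliable $i$, because $N-f>f$. Hence

$$\|W^{-1/2}(V_j-\bar V)\|\le\big(\sqrt{5/4}+1/4\big)\sqrt{\lambda_0}\le2\sqrt{\lambda_0}.\tag{9}$$

**The vector oracle.** We show that (1) is nonempty at $\rho=\rho_*$. If $N>(d+1)f$, any $d+1$ of the sets $S$ share an index. Helly's theorem then gives a point in every $K_S$.

Otherwise, put $M=\sqrt{\lambda_0}$. For the analysis, clip the rewards in the reliable sums to $[-M/2,M/2]$. With probability at least $1-1/(4T)$ this changes nothing. For a unit vector $u$, let

$$w_u(S)=\max_{i,j\in S}\langle u,v_i-v_j\rangle.$$

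For distinct reliable $i,j$, the process $\langle u,v_i-v_j\rangle$ has conditionally symmetric increments bounded by $M$. Its predictable variance $c_t(u)$ is the same for all pairs. Disjoint pairs have conditionally i.i.d. increments.

Let $u$ range over a $1/T$-net of the sphere. By (F1), with probability at least $1-1/(4T)$, at all times

$$w_u(\mathcal N_0)\le Cd\iota\big(\sqrt{c_t(u)}+M\big).$$

For each $S'\subseteq\mathcal N_0$ of size $N-2f$, apply Lemma 8 to $\lfloor(N-2f)/2\rfloor\ge(N-2f)/3$ disjoint pairs in $S'$. Take $\eta=\exp(-C(N+d\iota)/(N-2f))$. A union bound over at most $2^N(3T)^d$ choices shows that, with probability at least $1-1/(4T)$, at all times

$$w_u(S')+M\ge\eta\sqrt{c_t(u)}.$$

Passing from the net to any unit vector changes each width by at most $M$. Every $S$ of size $N-f$ contains some $S'$. So for all unit $u$ and all reliable $i$,

$$\langle u,v_i\rangle-\max_{j\in S}\langle u,v_j\rangle\le w_u(\mathcal N_0)\le\rho_*\big(w_u(S)+M\big).$$

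Comparing support functions shows that $v_i$ belongs to (1) at $\rho=\rho_*$.

In both cases, the output $b$ lies in the set indexed by $S=\mathcal N_0$ with some $\rho\le\rho_*$. Lemma 6 gives

$$\|b-\bar V\theta^*\|_{W^{-1}}\le(1+3\rho_*)\sqrt{\lambda_0d}.$$

With (9), this verifies the hypotheses of Lemma 7 for $\lambda=16(1+\rho_*)^2\lambda_0$. ∎

For Remark 1, reliable pairs pass the additional test because $2\sqrt{4/3}\le3$. The selected $v_j$ has error at most $(3\sqrt{5/4}+1)\sqrt{\lambda_0d}\le5\sqrt{\lambda_0d}$ in $W^{-1}$-norm, and (9) still holds. Apply Lemma 7 with $\lambda=25\lambda_0$.

### B.5 Proof of Theorem 5

Let $n=P-f$. With $\pi$ and $\kappa$ as in Appendix A, we have $\Gamma=\kappa/\sqrt m$ and $1-\pi\ge1-2f/P$.

**Part (a).** Fix $n$ groups of reliable agents. By (F2), their mean Gram matrices stay within $C\sqrt{T\iota/m}$ of $\bar V$ in Frobenius norm. Each coordinate of a group's noise sum $\sum x\eta$ is $\sqrt{mT}$-subGaussian. So their mean feature sums stay within $C\sqrt{dT\iota/m}$ of $\bar V\theta^*$. These bounds hold together with probability at least $1-1/(2T)$.

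The matrix median is symmetric, since it lies in the convex hull of its inputs. By Lemma 9, it is within $e=C\Gamma\sqrt{T\iota}$ of a convex combination of reliable $V_i$. Likewise, the vector median is within $e\sqrt d$ of a convex combination of reliable $v_i$.

The bounds of Lemma 6 pass to convex combinations. Thus the two errors in Lemma 7 are at most

$$\tfrac14\sqrt{\lambda_0}+e/\sqrt\lambda\qquad\text{and}\qquad\sqrt{\lambda_0d}+e\sqrt{d/\lambda}.$$

Its hypotheses hold for $\lambda=4(e+\lambda_0)$, which gives (a).

**Part (b): the instance.** Write $\mathbb R^d=\mathbb R\times\mathbb R^4\times\mathbb R^p$, with $p=d-5$. Draw $\vartheta\sim N(0,I_p)$ and let $\theta^*=(\sqrt d/2,\,0,\,\vartheta/20)$. This is admissible when $\|\vartheta\|\le10\sqrt p$. There is no reward noise. One agent in each of $f$ groups is attacked. These agents always report the zero matrix, and during the first half they report the zero vector.

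In the first half, the decision set is $\{(1,\xi,0)/\sqrt2\}$, with $\xi$ uniform on $[-\frac12,\frac12]^4$. Afterwards, the mean feature sum of unattacked group $j$ is $(\sqrt dT/8,\,g_j,\,0)$.

The coordinates of the $g_j$ are independent and log-concave, with standard deviation a constant times $r=\sqrt{dT/m}$. A log-concave density on the line is at most the reciprocal of its standard deviation. So $g_j$ has density at most $Cr^{-4}$, and $\mathbb E\|g_i-g_j\|^{-3}\le Cr^{-3}$. Thus (3) holds with probability at least $0.99$ for an absolute $C_1$. Take $g$ and $h=c_1\Gamma\sqrt{dT}$ from Lemma 10.

In the second half, the decision set is $\{(0,0,\epsilon a):\|a\|=1\}$, where

$$\epsilon^2=c_4\,\frac hT\sqrt{\frac d\iota}=\frac{c_1c_4\Gamma d}{\sqrt{T\iota}}$$

and $c_4$ is a small absolute constant. The assumption on $T$ ensures $\epsilon\le1$. Let $A_i=\sum aa^\top$ over agent $i$'s actions in this half, and let $A$ be the sum of the conditional means of these terms. The last block of $v_i$ is $\epsilon^2A_i\vartheta/20$.

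**The attack.** The attacker concedes heavily explored directions and hides the rest. It keeps an orthogonal projection $\Pi$ on $\mathbb R^p$, initially $I$. After each step, while $\|\Pi A\Pi\|>100T/p$, it takes a top unit eigenvector $w$ of $\Pi A\Pi$, declares $\langle w,\vartheta\rangle$ *revealed*, and replaces $\Pi$ by $\Pi-ww^\top$.

These vectors $w$ are orthonormal, $A$ only increases, and $\operatorname{tr}A\le T$. So at most $p/100$ values are ever revealed. Moreover,

$$\|A\Pi\|_F^2=\operatorname{tr}(A^{1/2}\Pi A^{1/2}A)\le\|\Pi A\Pi\|\operatorname{tr}A\le100T^2/p.\tag{10}$$

Each attacked agent sets its group's mean feature sum to

$$z=\big(\sqrt dT/8+h,\ g,\ y\big),\qquad y=\epsilon^2A(I-\Pi)\vartheta/20.$$

**An ideal process.** Consider the process in which, throughout the second half, the controller receives $z$ in place of the vector median. Its observations depend on $\vartheta$ only through the revealed values. Condition on those values, the controller's randomness, and all decision sets and actions so far. By induction, $\Pi\vartheta$ has law $N(0,\Pi)$, and each newly revealed value is a fresh standard Gaussian.

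Hence every action $a$ in the second half satisfies

$$\mathbb E\langle a,\vartheta\rangle=\mathbb E\langle a,(I-\Pi)\vartheta\rangle\le\sqrt p/10.$$

In the ideal process, each of the following events has probability at least $0.99$:

1. $\|\vartheta\|\le10\sqrt p$.
2. Condition (3) holds.
3. $\|A\Pi\vartheta\|\le CT\sqrt{\iota/d}$ at all times, by (10) and Gaussian concentration.
4. $\|A_i-A\|_F\le C\sqrt{T\iota}$ at all times and for all unattacked $i$, by (F2).

Let $\mathcal E$ be their intersection. Put $\bar y=\epsilon^2A\vartheta/20$, and let $y_j$ be the last block of the mean of unattacked group $j$. On $\mathcal E$, for small $c_4$,

$$\|y-\bar y\|\le Cc_4h\le h,\qquad\|y_j-\bar y\|\le Cc_4\,hd/\sqrt T\le(1-\pi)h/10.$$

By Lemma 10 and a translation, $z$ is then the true geometric median. By induction on time, the real and ideal processes coincide on $\mathcal E$.

**The regret.** Action $a$ costs $\epsilon(\|\vartheta\|-\langle a,\vartheta\rangle)/20$. Hölder's inequality gives $\mathbb E\|\vartheta\|\ge p/\sqrt{p+2}\ge\sqrt{p/3}$. Using Cauchy–Schwarz on the complement of $\mathcal E$,

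$$\mathbb E\big[(\|\vartheta\|-\langle a,\vartheta\rangle)\mathbf 1_{\mathcal E}\big]\ge\sqrt{p/3}-\sqrt p/10-2\sqrt{0.04\,p}\ge\sqrt p/20.$$

Sum over $T/2$ steps and at least $N/2$ agents. Since $\mathcal E$ contains only admissible $\vartheta$, one of them has

$$\mathbb ER_T\ge cNT\epsilon\sqrt d\ge c\sqrt\Gamma\,dNT^{3/4}\iota^{-1/4}.\qquad∎$$

**Random partitions.** Suppose the $P=3f$ groups are drawn uniformly after the $f$ attackable agents are fixed, and the attacker then learns the partition. The expected number of pairs of these agents that share a group is at most $f/6$. So with probability at least $2/3$, they meet at least $f'=\lfloor f/2\rfloor+1\ge2$ groups. Run the construction with $f'$ in place of $f$. Only the attack depends on the partition, and $\Gamma$ changes by a constant factor. The lower bound $\tilde\Omega(\alpha^{1/4}dNT^{3/4})$ therefore persists.
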